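\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}

\begin{document}

\title[A short proof of the Hodge allocation formula]
{A short proof of the path integral formula for Hodge theoretic reward allocation on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
T.~Lim considered the expected integral of an edge flow along the canonical random walk on a finite weighted graph, stopped at a target state. He showed that, as a function of the target, it solves a discrete Poisson's equation on the component of the starting state. His proof pairs sample paths with their reversals and passes through a transition formula. This note proves the same theorem in a few lines.

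We project the flow orthogonally onto the gradients, a classical device in the study of random walks. The gradient part telescopes along every path, and the remainder has mean zero at every step. No path is reversed and no matrix is inverted. The transition formula becomes a corollary, and the same computation applies to every stopping time of finite mean.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Throughout, $[N]=\{1,\dots,N\}$ is a set of players and $\Xi$ is a finite set of states, one of which, written $\emptyset$, stands for the absence of cooperation. A \emph{cooperative game} is a function $v:\Xi\to\R$ that vanishes at $\emptyset$. In the classical case $\Xi=2^{[N]}$, Shapley \cite{Shapley} awards player $i$ the amount
\begin{equation}\label{shapley}
\phi_i(v)=\frac1{N!}\sum_{\pi}\Big(v\big(S_{\pi,i}\cup\{i\}\big)-v(S_{\pi,i})\Big),
\end{equation}
where $\pi$ runs over the orderings of the players and $S_{\pi,i}$ consists of those who precede $i$. A player thus receives the mean of what she contributes along a random path from $\emptyset$ to $[N]$.

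A second description comes from combinatorial Hodge theory, which had earlier been applied to ranking by Jiang et al.\ \cite{JLYY} and to noncooperative games by Candogan et al.\ \cite{CMOP}. Stern and Tettenhorst \cite{ST} record the marginal contributions of player $i$ as a flow $f_i$ on the edges of the hypercube. They define her \emph{component game} $v_i$ by
\begin{equation}\label{component}
\dd^*\dd v_i=\dd^*f_i,\qquad v_i(\emptyset)=0,
\end{equation}
where $\dd$ is the gradient and $\dd^*$ its adjoint, and they prove that $v_i([N])=\phi_i(v)$.

Lim \cite[Theorem 2.4]{Lim} brought the two descriptions together on an arbitrary finite weighted graph. Given an edge flow $f$, let $V_f^S(T)$ be the expected sum of $f$ along the canonical random walk from $S$ until its first visit to $T$. His theorem says that $T\mapsto V_f^S(T)$ solves $\dd^*\dd V_f^S=\dd^*f$ on the component of $S$. We know of three routes to this result.

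\smallskip
\noindent\emph{Path reversal.} The proof in \cite{Lim} cuts a round trip between two states into four pieces and rearranges them, with reversals, to obtain $V_f^S(T)=-V_f^T(S)$. The strong Markov property then gives a transition formula, and a further reversal of loops gives the equation. The sequel \cite{Lim22}, which treats multigraphs, also works with the transition formula and the cancellation of reversed loops. For marginal contributions on the unweighted hypercube, \cite{Lim21} instead verifies five axioms that characterize the component games.

\smallskip
\noindent\emph{Matrix inversion.} In earlier work on ranking, Christoforou et al.\ \cite[Sections 3 and 4.1]{CNTL} fix the least squares solution to be zero at a reference vertex and invert the resulting linear system. They read the answer, for unit weights, as the mean reward of a walk stopped at that vertex. One reaches Lim's theorem by justifying this reading through the Neumann series of the inverse, and then comparing the solutions for different reference vertices, which differ by constants.

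\smallskip
\noindent\emph{Electrical networks.} The expected net number of crossings of an edge by the walk from $S$ to $T$ is the unit current through that edge; see Doyle and Snell \cite{DS} and Lyons and Peres \cite[Propositions 2.1 and 2.2]{LP}. This is proved by using reversibility to identify a normalized Green's function with a voltage. Pairing the current with $f$ and summing by parts leads to the theorem.

\smallskip
Each of these routes first has to determine an auxiliary object: the law of reversed paths, an inverse matrix, or a Green's function. The purpose of this note is to show that none is needed. We subtract from $f$ its orthogonal projection $\dd u$ onto the gradients. What remains is divergence-free, and this says exactly that its mean over the next step of the walk is zero at every state. Hence only $\dd u$ contributes to the expected sum, and $\dd u$ telescopes. Besides the projection, the proof uses the Markov property at fixed times and the finiteness of mean hitting times, which is also what makes $V_f^S$ well defined. Everything is proved below, and no result of the papers above is used.

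The underlying device is not ours. Splitting an additive functional into a martingale and a telescoping sum goes back to Gordin \cite{Gordin}; see Kipnis and Varadhan \cite{KV} for reversible chains. Boissard et al.\ \cite[Section 3.2]{BCEN} use the same decomposition of a flow on a graph to compute the diffusivity of a walk. Our summation over time is the usual proof of Wald's identity \cite{Wald}, that is, optional stopping done by hand. What we add is the observation that this device proves Lim's theorem directly.

Section~\ref{sec:main} gives the definitions and the proof. Section~\ref{sec:further} recovers the transition formula, treats other stopping rules, and works out two examples.

\section{Poisson's equation, the path integral, and a direct proof that they agree}\label{sec:main}

We keep the setting of \cite{Lim}. Let $G=(\Xi,E)$ be a finite graph in which each edge has been given one orientation, and write $S\sim T$ when $S$ and $T$ are adjacent. Fix positive weights $\mu$ on $\Xi$ and $\la$ on $E$, and put $\la(T,S)=\la(S,T)$. An \emph{edge flow} is a function $f:E\to\R$, extended to reversed edges by $f(T,S)=-f(S,T)$. The spaces $\ell^2(\Xi)$ of functions on states and $\ell^2(E)$ of edge flows carry the inner products
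\[
\langle u,w\rangle_\mu=\sum_{S\in\Xi}\mu(S)u(S)w(S),\qquad
\langle f,g\rangle_\la=\sum_{e\in E}\la(e)f(e)g(e).
\]

\subsection{Poisson's equation on a weighted graph}

The gradient of $u\in\ell^2(\Xi)$ is the flow $\dd u(S,T)=u(T)-u(S)$. Testing against the indicator $\one_R$ of a state $R$ gives its adjoint:
\begin{equation}\label{div}
\dd^*f(R)=\frac{\langle \dd\one_R,f\rangle_\la}{\mu(R)}
=-\frac1{\mu(R)}\sum_{U\sim R}\la(R,U)f(R,U).
\end{equation}
For every flow $f$, Poisson's equation
\begin{equation}\label{poisson}
\dd^*\dd u=\dd^*f
\end{equation}
has a solution. Indeed, choose $u$ so that $\dd u$ is the orthogonal projection of $f$ onto the range of $\dd$. Then $f-\dd u$ is orthogonal to every $\dd\one_R$, so $\dd^*(f-\dd u)=0$.

\subsection{The path integral}

Fix a state $S$, and let $C$ be its connected component. The canonical walk $(X_n)_{n\ge0}$ is the Markov chain on $C$ with $X_0=S$ that moves from $R$ to a neighbor $U$ with probability
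\begin{equation}\label{MC}
p_{R,U}=\frac{\la(R,U)}{\Lambda_R},\qquad \Lambda_R=\sum_{W\sim R}\la(R,W).
\end{equation}
For $T\in C$, let $\tau_T=\min\{n\ge0:X_n=T\}$ and define
\begin{equation}\label{value}
V_f^S(T)=\E\Big[\sum_{n=1}^{\tau_T}f(X_{n-1},X_n)\Big].
\end{equation}
If $S$ is isolated, no step is taken and $V_f^S(S)=0$.

The expectation exists for the usual reason. Let $m=|C|$. From each state of $C$, the walk reaches $T$ within $m$ steps with probability at least some $\varepsilon>0$, since $C$ is finite and connected. Hence $\cP(\tau_T>km)\le(1-\varepsilon)^k$ for all $k\geq 0$, and $\E[\tau_T]\le m/\varepsilon$. So for every flow $f$,
\begin{equation}\label{finite}
\sum_{n\ge1}\E\big[\one_{\{\tau_T\ge n\}}\,|f(X_{n-1},X_n)|\big]\le \E[\tau_T]\,\max_E|f|<\infty .
\end{equation}

\subsection{The path integral solves Poisson's equation}

We can now state and prove the theorem.

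\begin{theorem}[Lim {\cite[Theorem 2.4]{Lim}}]\label{main}
Let $G$ be a finite graph with positive weights $\mu$ and $\la$, let $f\in\ell^2(E)$, and let $C$ be the connected component of a state $S$. Then
\begin{equation}\label{goal}
\dd^*\dd V_f^S=\dd^*f\quad\text{on } C.
\end{equation}
In fact, every solution $u$ of \eqref{poisson} satisfies
\begin{equation}\label{formula}
V_f^S(T)=u(T)-u(S)\quad\text{for all } T\in C.
\end{equation}
\end{theorem}

In particular, when $G$ is connected, the expected contribution $V_{f_i}^{\emptyset}$ of player $i$ is her component game $v_i$ from \eqref{component}.

\begin{proof}
If $S$ is isolated, both sides of \eqref{goal} and \eqref{formula} vanish, so assume it is not. Let $u$ solve \eqref{poisson} and put $h=f-\dd u$. Then $\dd^*h=0$, which by \eqref{div} and \eqref{MC} says that
\[
\sum_{U\sim R}p_{R,U}\,h(R,U)=0\quad\text{for every } R\in C.
\]
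Fix $T\in C$ and write $\tau=\tau_T$. For $n\ge1$, the event $\{\tau\ge n\}$ is determined by $X_0,\dots,X_{n-1}$, so the Markov property gives
\begin{multline}\label{step}
\E\big[\one_{\{\tau\ge n\}}\,h(X_{n-1},X_n)\big]\\
=\sum_{R\in C}\cP(\tau\ge n,\ X_{n-1}=R)\sum_{U\sim R}p_{R,U}\,h(R,U)=0.
\end{multline}
Summing over $n$, as \eqref{finite} permits, we get $V_h^S(T)=0$. The sum of $\dd u$ along any path from $S$ to $T$ telescopes to $u(T)-u(S)$. Since $f=\dd u+h$, this proves \eqref{formula}. Thus $V_f^S$ and $u$ differ by a constant on $C$, and there $\dd^*\dd V_f^S=\dd^*\dd u=\dd^*f$.
\end{proof}

\begin{remark}
The symmetry of $\la$ enters only through \eqref{div}. It lets a single inner product on flows express the mean of the next step at all states at once. The proof does not need the uniqueness of solutions to \eqref{poisson} up to a constant on $C$; that fact follows from \eqref{formula}. Since \eqref{value} does not involve $\mu$, it also follows that the increments of a solution do not depend on $\mu$.
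\end{remark}

\section{Further consequences and examples}\label{sec:further}

The lemma on which the proof in \cite{Lim} rests is now immediate.

\begin{corollary}[Transition formula, {\cite[Lemma 2.3]{Lim}}]
For any flow $f$ and any states $S,T,U$ in one component of $G$,
\[
V_f^U(T)-V_f^U(S)=V_f^S(T)=-V_f^T(S).
\]
\end{corollary}

\begin{proof}
By \eqref{formula}, all three expressions equal $u(T)-u(S)$.
\end{proof}

The cooperation also need not end at a state chosen in advance.

\begin{proposition}\label{stop}
In the setting of Theorem~\ref{main}, suppose that $S$ is not isolated and let $u$ solve \eqref{poisson}. For every stopping time $\sigma$ of the walk with $\E[\sigma]<\infty$,
\[
\E\Big[\sum_{n=1}^{\sigma}f(X_{n-1},X_n)\Big]=\E[u(X_\sigma)]-u(S).
\]
\end{proposition}

\begin{proof}
The event $\{\sigma\ge n\}$ is determined by $X_0,\dots,X_{n-1}$, so \eqref{finite} and \eqref{step} hold with $\sigma$ in place of the hitting time. Hence the sum of $h=f-\dd u$ has mean zero, while the sum of $\dd u$ equals $u(X_\sigma)-u(S)$.
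\end{proof}

\begin{example}[Two-player bargaining]
Take the square $\Xi=2^{[2]}$ with unit weights, and the game with $v(\{1,2\})=1$ and $v=0$ elsewhere. The contribution $f_1$ of player $1$ is $1$ on the edge $(\{2\},\{1,2\})$ and $0$ on the other three edges. Its divergence-free part $h$ equals $1/4$ on each step of the cycle
\[
\emptyset\to\{2\}\to\{1,2\}\to\{1\}\to\emptyset .
\]
At each state the walk is equally likely to gain or to lose $1/4$ from $h$. Summing the gradient $f_1-h$ around the cycle gives
\[
V_{f_1}^\emptyset(\{2\})=-\tfrac14,\qquad V_{f_1}^\emptyset(\{1,2\})=\tfrac12,\qquad V_{f_1}^\emptyset(\{1\})=\tfrac14 .
\]
These are the component game values listed in \cite{Lim21}, and the middle one is the Shapley value \eqref{shapley}.
\end{example}

\begin{example}[When to end a project]
In the revenue problem of \cite[Example 4.4]{Lim}, a manager pays $f_i(R,U)$ to employee $i$ at each transition from $R$ to $U$, and collects $v$ at the final state. Suppose that $G$ is connected with at least two states, that the project starts at $\emptyset$, and that the manager may end it at any stopping time $\sigma$ of finite mean. Put $w=v-\sum_i v_i$, with $v_i$ as in \eqref{component}. By Proposition~\ref{stop}, her expected net revenue is $\E[w(X_\sigma)]$. The best she can achieve is therefore $\max_\Xi w$, and she achieves it by stopping at the first visit to a state that maximizes $w$.
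\end{example}

\section{Conclusion}

On a finite weighted graph, the Hodge decomposition $f=\dd u+h$ both defines the component game and explains its path integral representation. The part $\dd u$ pays the same amount along all paths with given endpoints, and the part $h$ is a fair bet at every step of the canonical walk. These two facts prove Theorem~\ref{main}, and they give the transition formula and the extension to stopping times of finite mean with no further work.

\end{document}
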